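# STABILITY IN STOCHASTIC PROGRAMMING WITH ESTIMATED PARAMETERS – NECESSARY AND SUFFICIENT CONDITIONS FOR LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

The optimal solution of a stochastic program is studied when the parameters of the distribution are replaced by asymptotically normal estimates. The admissible set is only closed and the true objective function only upper semicontinuous. We assume that the true solution is isolated and is approached by the estimated ones, and that a mixed derivative with respect to decisions and parameters exists and has full row rank. A necessary and sufficient condition is then given for convergence in distribution under arbitrary centering and scalar norming, and all limit laws are found (Theorem 1). Root-$N$ asymptotic normality is equivalent to differentiability of the solution (Theorem 2). Under further or modified assumptions, matrix norming, smooth objective functions, strongly concave programs without the rank condition and empirical distributions are treated (Theorems 3–6).

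*Key words:* Stochastic Programming, Estimation, Asymptotic Normality, Domain of Attraction, Strict Complementarity, Monotone Transport.

## 1. Introduction

A decision computed from estimated parameters is random, and its accuracy is usually judged by a normal approximation. It is therefore useful to know exactly when this approximation is valid, and which laws can take its place.

Consider the program

$$\text{maximize}\quad f(x;y)\quad\text{on the set }\mathscr X\subset\mathbb R^n, \tag{1}$$

with a parameter $y\in\mathbb R^m$. In a program with recourse, $f(x;y)=E_{F_y}\{c^{\mathrm T}x-\varphi(x;A,b)\}$. In the minimax approach, $f(x;y)$ is the least such expectation over distributions with moments $y$. The true value $\eta$ is replaced by an asymptotically normal estimate $y^N$, and an optimal solution $\hat x(y^N)$ is used instead of $\hat x(\eta)$.

Dupačová [6, Theorem 1] proved that $\sqrt N(\hat x(y^N)-\hat x(\eta))$ is asymptotically normal. She assumed a polyhedron with nondegenerate vertices, a smooth concave objective function whose Hessian in the positive variables is nonsingular, and strict complementarity. Later work admitted nonnormal limits, empirical distributions and more general constraints [7, 8, 10, 13, 17]. Sufficient conditions have been given in terms of Chernoff regularity [2, 9], smooth invertibility of the optimality conditions [4] and directional differentiability of a projection [1].

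These theorems assume a local structure of the program and deduce a limit law. Within that structure one can also decide whether the limit is normal (see e.g. [7]). They do not say whether a limit can exist without it. A complete answer is classical for sample quantiles, that is, for the one-dimensional newsboy problem, where Smirnov [18] found all limit laws and their domains of attraction. Knight [11] extended the sufficiency part to $L_1$ regression. We know of no corresponding necessary and sufficient condition for general programs in several variables. The converse theorem of van der Vaart [19] is of another kind, since it assumes regular convergence under local changes of the true distribution.

**Example.** Let $n=m=1$, $f(x;y)=xy-h(x)$, $\eta=0$, and let $\sqrt N y^N$ converge to a standard normal variable $Z$. Table 1 shows some of the possibilities.

Table 1

| $\mathscr X$ | $h(x)$ | $a_N$ | limit of $\hat x(y^N)/a_N$ |
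|---|---|---|---|
| $[-1,1]$ | $x^2/2$ | $N^{-1/2}$ | $Z$ |
| $[0,1]$ | $x^2/2$ | $N^{-1/2}$ | $Z^+$ |
| $[-1,1]$ | $x^4/4$ | $N^{-1/6}$ | $Z^{1/3}$ |
| $\{0\}\cup\{\pm1/k:k\ge1\}$ | $x^2/2$ | $N^{-1/2}$ | $Z$ |
| $\{0\}\cup\{\pm2^{-k}:k\ge0\}$ | $x^2/2$ | any | no nonconstant limit |

We shall show that, under a rank condition, all such cases are decided by one convex function: the optimal value of the true program as a function of its linear cost coefficients. The sufficiency part is in the spirit of the epi-convergence arguments of [9, 13]. The main contribution is the necessity part and the resulting list of all limit laws.

Necessity rests on McCann's uniqueness theorem for monotone maps [12]. The idea that the law of a randomly perturbed maximizer identifies the objective function through optimal transport appears in discrete choice theory [3]. Homogeneous limits of monotone maps appear in the study of distribution tails [5].

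## 2. General theorem

Let $\mathscr X$ be closed. Let $\hat x:\mathbb R^m\to\mathbb R^n$ be a Borel mapping such that $\hat x(y)$ solves (1.1) for $y$ near $\eta$, and put $x^0=\hat x(\eta)$. For a closed ball $U$ centered at $x^0$, define

$$v(w)=\max_{x\in\mathscr X\cap U}\{f(x;\eta)-f(x^0;\eta)+w^{\mathrm T}(x-x^0)\},\qquad w\in\mathbb R^n. \tag{1}$$

Under assumption (i) below, $v$ is finite and convex, and $v\ge v(0)=0$.

Convergence in distribution is denoted by $\Rightarrow$. A law is called *nondegenerate* if it is not concentrated at one point. Normal laws may be singular.

**Theorem 1.** *Assume:*

(i) *On $\mathscr X\cap U$, the function $f(\cdot\,;\eta)$ is upper semicontinuous and $x^0$ is its only maximizer. Moreover, $\hat x(y)\to x^0$ as $y\to\eta$.*

(ii) *There is an $(n,m)$-matrix $B$ such that, as $x,x'\to x^0$ in $\mathscr X$ and $y\to\eta$,*

$$f(x;y)-f(x';y)-f(x;\eta)+f(x';\eta)=(x-x')^{\mathrm T}B(y-\eta)+o(|x-x'|\,|y-\eta|).$$

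(iii) *$\sqrt N(y^N-\eta)\Rightarrow Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular.*

(iv) *The rank of $B$ is $n$.*

*Put $W=BZ$ and $\Gamma=B\Sigma B^{\mathrm T}$. For arbitrary $a_N>0$ and $d_N\in\mathbb R^n$, put*

$$u^N=\frac{\hat x(y^N)-d_N}{a_N},\qquad V_N(w)=\frac{\sqrt N\,v(w/\sqrt N)-w^{\mathrm T}(d_N-x^0)}{a_N}. \tag{2}$$

*Then the following assertions hold.*

(A) *The sequence $u^N$ converges in distribution if and only if $V_N$ converges pointwise to a finite function $V$. In that case $u^N\Rightarrow\nabla V(W)$.*

(B) *If the limit law is nondegenerate, there is $\beta\ge0$ such that*

$$a_{N'}/a_N\to\lambda^\beta\quad\text{whenever } N\to\infty,\ \sqrt{N/N'}\to\lambda\in(0,\infty). \tag{3}$$

*Thus $a_N$ equals $N^{-\beta/2}$ up to a slowly varying factor. Further, $V(w)=l^{\mathrm T}w+V_0(w)$, where $l\in\mathbb R^n$ and $V_0$ is convex and positively homogeneous of degree $1+\beta$. If $\beta>0$, then $(\hat x(y^N)-x^0)/a_N\Rightarrow\nabla V_0(W)$.*

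(C) *A nondegenerate limit law is normal if and only if $\beta=1$ and $V_0$ is a quadratic form.*

(D) *For every positive definite $\Gamma$ and every finite, convex, nonlinear $V_0$ that is positively homogeneous of degree at least one, the law of $\nabla V_0(W)$ is the limit law for some concave program satisfying* (i)–(iv).

Assumption (ii) holds if $\partial^2f/\partial x\,\partial y$ is continuous near $[x^0,\eta]$, as in [6]. It is preserved when any function of $x$ alone is added to $f$.

The proof uses three known facts.

**(F1)** [12, Main Theorem]. If $W$ has a density and the gradients of two convex functions, evaluated at $W$, have the same law, then these gradients agree at $W$ almost surely.

**(F2)** [15, Theorems 10.8, 24.5, 25.5]. A finite convex function is differentiable almost everywhere. If finite convex functions $V_k$ converge pointwise to a finite $V$, they converge locally uniformly. If also $w_k\to w$ and $s_k\in\partial V_k(w_k)$, then $\operatorname{dist}(s_k,\partial V(w))\to0$.

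**(F3)** [20, Theorem 18.11]. Let $Z_k\Rightarrow Z$. Suppose that $u_k(z_k)\to u(z)$, also along subsequences, whenever $z_k\to z$ and $z$ lies in a fixed set that carries $Z$. Then $u_k(Z_k)\Rightarrow u(Z)$.

In all proofs we take $x^0=0$ and $\eta=0$. Let $S(w)$ be the set of maximizers in (1). It is a nonempty subset of $\partial v(w)$. By (i) and compactness, it shrinks to $\{0\}$ as $w\to0$.

**Lemma.** *Assume* (i), (ii). *Let $t_k>0$, $t_k\to0$, $a_k>0$, $d_k\in\mathbb R^n$, and put*

$$u_k(z)=\frac{\hat x(t_kz)-d_k}{a_k},\qquad V_k(w)=\frac{v(t_kw)/t_k-w^{\mathrm T}d_k}{a_k}.$$

(a) *If $V_k$ converges pointwise to a finite $V$, $z_k\to z$, and $V$ is differentiable at $Bz$, then $u_k(z_k)\to\nabla V(Bz)$.*

(b) *Assume* (iv). *If every open ball in $\mathbb R^m$ contains a sequence $z_k$ with $u_k(z_k)$ bounded, then the $V_k$ are equi-Lipschitz on every ball.*

**Proof.** Put $S_k(w)=(S(t_kw)-d_k)/a_k\subset\partial V_k(w)$. Let $z$ and $w$ range over bounded sets, and let $x=\hat x(t_kz)$, $x'\in S(t_kw)$. Both points tend to $0$ uniformly. From $f(x;t_kz)\ge f(x';t_kz)$ and (ii) we get, with $\varepsilon_k\to0$,

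$$f(x;0)-f(x';0)+t_k(x-x')^{\mathrm T}Bz\ge-\varepsilon_kt_k|x-x'|.$$

Since $x\in\mathscr X\cap U$ for large $k$, we also have

$$f(x';0)-f(x;0)+t_kw^{\mathrm T}(x'-x)\ge0.$$

Adding and dividing by $t_ka_k$ gives

$$(w-Bz)^{\mathrm T}(s-u_k(z))\ge-\varepsilon_k|s-u_k(z)|\qquad\forall s\in S_k(w). \tag{4}$$

(a) Put $g=\nabla V(Bz)$ and $r_k=|u_k(z_k)-g|$. Suppose that $r_k\ge r>0$ along a subsequence. We may assume that the unit vectors $e_k=(u_k(z_k)-g)/r_k$ converge.

Choose $\delta>0$ such that all subgradients of $V$ at points within distance $\delta$ of $Bz$ lie within $r/8$ of $g$. Put $w_k=Bz_k+\delta e_k$ and take $s_k\in S_k(w_k)$. By (F2), $|s_k-g|\le r_k/4$ for large $k$. The left-hand side of (4) is then at most $-\frac34\delta r_k$, while the right-hand side is at least $-\frac54\varepsilon_kr_k$. This contradicts $\varepsilon_k\to0$.

(b) Fix $R>0$ and put $L=\sqrt n(R+3)$. Let $p$ run through the $2n$ vectors of length $L$ on the coordinate axes. By (iv) and the hypothesis, there are a constant $M$ and bounded sequences $z_k^p$ with

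$$|Bz_k^p-p|\le1,\qquad|u_k(z_k^p)|\le M.$$

Given $|w|\le R$ and $s\in S_k(w)$, choose $p$ with $p^{\mathrm T}s\ge(R+3)|s|$. As soon as $\varepsilon_k\le1$, inequality (4) at $z_k^p$ yields

$$2|s|-(L+R+1)M\le|s|+M.$$

Hence, for large $k$, the function $V_k$ has a subgradient of norm at most $(L+R+2)M$ at every point of the ball $|w|\le R$. This proves (b). ∎

**Proof of Theorem 1.** (a) Apply the Lemma with $t_N=N^{-1/2}$. Suppose that $V_N\to V$ along some subsequence. Since $W$ has a density, $V$ is almost surely differentiable at $W$. Part (a) of the Lemma and (F3) give $u^N\Rightarrow\nabla V(W)$ along that subsequence. In particular, the condition in (A) is sufficient.

Conversely, let $u^N$ be tight. For any open ball $O$, we have $\liminf P\{\sqrt Ny^N\in O\}>0$. For some $M$ and all large $N$, the event $\{\sqrt Ny^N\in O,\ |u^N|\le M\}$ is therefore nonempty, and part (b) of the Lemma applies. As $V_N(0)=0$, every subsequence of $V_N$ has a further subsequence converging to a finite convex function $V$.

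If $u^N$ converges in distribution, then $\nabla V(W)$ has the same law for all these cluster points $V$. By (F1) their gradients agree almost everywhere, the density of $W$ being positive. They all vanish at $0$, so they coincide. This proves (A).

(b) Put $\lambda_N=\sqrt{N/N'}$ and let $\lambda_N\to\lambda$. By (2),

$$V_{N'}(w)=\frac{a_N}{a_{N'}}\,\frac{V_N(\lambda_Nw)}{\lambda_N}+\frac{w^{\mathrm T}(d_N-d_{N'})}{a_{N'}}. \tag{5}$$

Write $V^e(w)=V(w)+V(-w)\ge0$. The limit law is nondegenerate, so $V$ is not linear. An odd convex function is linear, hence $V^e(w_1)>0$ for some $w_1$.

Add the identities (5) for $w$ and $-w$. The choice $w=w_1/\lambda$ shows that $a_N/a_{N'}$ has a finite limit, and the choice $w=w_1$ shows that this limit is positive. Denoting it by $1/\theta(\lambda)$, we have

$$V^e(\lambda w)=\lambda\theta(\lambda)V^e(w).$$

Thus $\theta$ depends on $\lambda$ only and is continuous and multiplicative. It is nondecreasing because $V^e$ is convex and $V^e(0)=0$. Therefore $\theta(\lambda)=\lambda^\beta$ with $\beta\ge0$, which is (3). By (5), the function

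$$w\mapsto V(\lambda w)/\lambda-\lambda^\beta V(w) \tag{6}$$

is linear for every $\lambda>0$.

If $\beta=0$, all directional derivatives of (6) at $0$ vanish. Hence (6) is zero, and $V$ is homogeneous of degree one.

If $\beta>0$, let $\lambda\downarrow0$ in (6). It follows that the directional derivative of $V$ at $0$ is linear, so that $l=\nabla V(0)$ exists. Put $V_0(w)=V(w)-l^{\mathrm T}w$. With $V_0$ in place of $V$, the function (6) is linear and has zero derivative at $0$, so it vanishes. Finally, $v\ge0$ means that $-d_N/a_N\in\partial V_N(0)$. By (F2), $-d_N/a_N\to l$. This proves (B).

(c) Let the limit law be $N(\mu,\Omega)$. The positive semidefinite matrix

$$H=\Gamma^{-1/2}(\Gamma^{1/2}\Omega\Gamma^{1/2})^{1/2}\Gamma^{-1/2}$$

satisfies $H\Gamma H=\Omega$, so $\mu+HW$ has the limit law. By (F1),

$$V(w)=\mu^{\mathrm T}w+\tfrac12w^{\mathrm T}Hw. \tag{7}$$

This holds also for $\Omega=0$. Conversely, (7) gives a normal limit, and (C) follows.

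(d) Subtracting from $V_0$ a subgradient at $0$ only shifts the law, and the shift can be absorbed in $d_N$. We may therefore assume $V_0\ge0$. Let $1+\beta$ be its degree.

For $\beta>0$, put $v_0=V_0$ and $a_N=N^{-\beta/2}$. For $\beta=0$, put $v_0=\phi\circ V_0$ and $a_N=1/\log\sqrt N$ for $N\ge2$. Here $\phi(0)=0$, $\phi(s)=s/\log(1/s)$ on $(0,\frac12]$, and $\phi$ is continued along its tangent. This function is convex and increasing.

In both cases $v_0$ is convex, $\partial v_0(0)=\{0\}$, and $\sqrt N\,v_0(w/\sqrt N)/a_N\to V_0(w)$. With the conjugate function $v_0^*$, take

$$\mathscr X=\{x:v_0^*(x)\le1\},\qquad f(x;y)=x^{\mathrm T}y-v_0^*(x),\qquad \Sigma=\Gamma.$$

The set $\mathscr X$ is compact and convex. For small $y$, the optimal solutions form the set $\partial v_0(y)$. Hence (i)–(iv) hold with $B=I$, and $v=v_0$ near $0$. Now (D) follows from (A). ∎

For the norming $\sqrt N$, the criterion can be expressed directly in terms of $f$ and $\mathscr X$. Put

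$$\Delta_t(u)=\frac{f(x^0;\eta)-f(x^0+tu;\eta)}{t^2}\quad\text{if }x^0+tu\in\mathscr X\cap U,$$

and $\Delta_t(u)=+\infty$ otherwise. Recall that $\Delta_t$ *epi-converges* to $q$ if, for all $u$ and $t_k\downarrow0$, we have $\liminf\Delta_{t_k}(u_k)\ge q(u)$ for every sequence $u_k\to u$, and $\Delta_{t_k}(u_k)\to q(u)$ for some such sequence.

**Theorem 2.** *Under assumptions* (i)–(iv), *the following conditions are equivalent.*

(N1) *$\sqrt N(\hat x(y^N)-x^0)$ converges in distribution to a normal law.*

(N2) *$v(w)=\frac12w^{\mathrm T}Hw+o(|w|^2)$ for a symmetric matrix $H$.*

(N3) *$\hat x$ is differentiable at $\eta$.*

(N4) *$\Delta_t$ epi-converges to a function that is a positive definite quadratic form on a linear subspace and is $+\infty$ outside it.*

*If they hold, then $\partial\hat x(\eta)/\partial y=HB$ and the limit law is $N(0,HB\Sigma B^{\mathrm T}H)$. Assumption* (iv) *is needed only to derive the other conditions from* (N1).

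**Proof.** (a) Under (N1), Theorem 1 shows that $Nv(w/\sqrt N)$ converges locally uniformly to a function (7). Since $v\ge0$, we have $\mu=0$. For small $w\ne0$, apply this convergence at the point $\sqrt Nw$ with $N=\lfloor|w|^{-2}\rfloor$. This gives (N2).

(b) Assume (N2), and let $y_k\to0$, $y_k/|y_k|\to z$. Part (a) of the Lemma with $t_k=a_k=|y_k|$ and $d_k=0$ gives $\hat x(y_k)/|y_k|\to HBz$. This is (N3) with derivative $HB$. The delta method leads from (N3) to (N1).

(c) Assume (N2) again. Put $V(w)=\frac12w^{\mathrm T}Hw$ and $q=V^*$. Then $q$ has the form required in (N4), the subspace being the range of $H$. For every $w$,

$$\Delta_t(u)\ge w^{\mathrm T}u-v(tw)/t^2,$$

with equality for $u\in S(tw)/t$. The inequality gives the required lower limit. If $u=Hw$, any points $u_t\in S(tw)/t$ converge to $u$ by (F2), and $\Delta_t(u_t)\to w^{\mathrm T}u-V(w)=q(u)$. Thus (N4) holds.

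(d) Assume (N4), with limit $q$. There is $\kappa>0$ such that

$$f(0;0)-f(x;0)\ge\kappa|x|^2\quad\text{on }\mathscr X\cap U. \tag{8}$$

Otherwise the ratio of the left-hand side to $|x|^2$ would tend to zero along a sequence $x_k$. By (i), $x_k\to0$, and a cluster point $u$ of $x_k/|x_k|$ would satisfy $q(u)\le0$, which is impossible.

By (8), the maximum in $v(tw)/t^2=\max_u\{w^{\mathrm T}u-\Delta_t(u)\}$ is attained in the ball $|u|\le|w|/\kappa$. Epi-convergence therefore gives $v(tw)/t^2\to q^*(w)$, a finite quadratic form. The convergence is locally uniform by (F2), which proves (N2). ∎

For concave programs, the duality in parts (c) and (d) is known; see [16, Chapter 13].

**Remark 1.** The criteria involve neither $\Sigma$ nor the particular estimate. If a limit law exists, or is normal, for one estimate satisfying (iii), the same holds for all of them.

In the last line of Table 1, $v$ is even, piecewise linear away from $0$, and $v(w/2)=v(w)/4$ for $|w|\le1$. A nondegenerate limit would give $v(w/\sqrt N)/v(1/\sqrt N)\to|w|^{1+\beta}$. Along $N=4^k$ this forces $v(w)=v(1)w^2$ on $[-1,1]$, a contradiction.

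**Remark 2.** Assumption (iv) cannot simply be omitted. Let $m=2$, $\eta=0$, $\Sigma=I$, $\mathscr X=[-1,1]$ and

$$f(x;y)=-(x-\psi(y))^4,\qquad\psi(y)=2y_1y_2/|y|,\quad\psi(0)=0.$$

Then (i) and (ii) hold with $B=0$, and $\hat x=\psi$ near $0$. Polar coordinates give the well-known fact that $\psi(Z)\sim N(0,1)$. So (N1) holds and (N3) fails. A substitute for (iv) is given in Theorem 5.

One might hope to obtain a normal limit by using different rates in different directions. Under additional assumptions, this is impossible.

**Theorem 3.** *Assume* (i)–(iv) *with $m=n$, and let the convergence in* (iii) *hold in total variation. If*

$$D_N^{-1}(\hat x(y^N)-d_N)\Rightarrow N(0,I)$$

*for some vectors $d_N$ and nonsingular matrices $D_N$, then every singular value of $D_N$ equals $N^{-1/2+o(1)}$.*

**Proof.** Throughout, $N\to\infty$ and $N\le N'\le4N$.

(a) Let $a_N$ be the largest singular value of $D_N$. Then $u^N$ is tight, and all its cluster laws are centered normal with variance matrix of norm one. By parts (a) and (c) of the proof of Theorem 1, the sequence $V_N$ is relatively compact, and its cluster points have the form $\frac12w^{\mathrm T}Hw$ with $\|H\Gamma H\|=1$.

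Take a subsequence along which $\lambda_N\to\lambda$ and $V_N$, $V_{N'}$ converge, with matrices $H$, $H'$. The even part of (5) shows that $a_N/a_{N'}$ has a limit $\kappa$ and that $H'=\kappa\lambda H$. The normalization forces $\kappa\lambda=1$. Hence $\sqrt{N'}a_{N'}/(\sqrt Na_N)\to1$ uniformly in $N'$. Iteration gives $a_N=N^{-1/2+o(1)}$.

(b) The density of $N(0,\Sigma/N')$ is at most $(N'/N)^{n/2}$ times that of $N(0,\Sigma/N)$. Consequently, uniformly over Borel sets $\mathscr E$,

$$P\{\hat x(y^{N'})\in\mathscr E\}\le(N'/N)^{n/2}P\{\hat x(y^N)\in\mathscr E\}+o(1).$$

Take the ellipsoid $\mathscr E=\{d_{N'}+D_{N'}u:|u|\le\delta\}$, and let $c_\delta$ be $(2\pi)^{-n/2}$ times the volume of a ball of radius $\delta$. The left-hand side is at least $c_\delta e^{-\delta^2/2}+o(1)$.

Weak convergence to $N(0,I)$ is uniform over convex sets [14]. The probability on the right is therefore at most $c_\delta|\det D_{N'}|/|\det D_N|+o(1)$. Letting $\delta\downarrow0$, we obtain

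$$\liminf\frac{(N')^{n/2}|\det D_{N'}|}{N^{n/2}|\det D_N|}\ge1.$$

Iteration gives $|\det D_N|\ge N^{-n/2-o(1)}$. The least singular value is at least $|\det D_N|/a_N^{n-1}$, and the assertion follows from (a). ∎

Theorem 3 is a necessary condition only. We do not classify limit laws under matrix norming.

## 3. Special cases

We first return to smooth objective functions. Here familiar sufficient conditions turn out to be necessary.

**Theorem 4.** *Let assumptions* (i)–(iv) *of Theorem* 1 *hold, and let*

$$f(x;\eta)=f(x^0;\eta)+g^{\mathrm T}(x-x^0)+\tfrac12(x-x^0)^{\mathrm T}C(x-x^0)+o(|x-x^0|^2)$$

*with $C$ symmetric.*

(A) *Let $\mathscr X=\{x:Px=p,\ x\ge0\}$, $J=\{j:x_j^0>0\}$ and $\mathscr L=\{u:Pu=0,\ u_j=0\text{ for }j\notin J\}$. Then* (N1) *holds if and only if $C$ is negative definite on $\mathscr L$ and there is a multiplier $\pi$ with*

$$(g+P^{\mathrm T}\pi)_j=0,\quad j\in J,\qquad(g+P^{\mathrm T}\pi)_j<0,\quad j\notin J. \tag{1}$$

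*In that case $H=-\Lambda(\Lambda^{\mathrm T}C\Lambda)^{-1}\Lambda^{\mathrm T}$, where the columns of $\Lambda$ form a basis of $\mathscr L$, and $H=0$ if $\mathscr L=\{0\}$.*

(B) *Let $\mathscr X$ be any closed set, $g=0$ and $C$ negative definite. Then $\sqrt N(\hat x(y^N)-x^0)$ has a limit law if and only if $\mathscr X$ is Chernoff regular at $x^0$, i.e., $(\mathscr X-x^0)/t$ has a Painlevé–Kuratowski limit as $t\downarrow0$. The law is normal if and only if this limit is a linear subspace.*

**Proof.** (a) Near $0$, the translated polyhedron coincides with the cone

$$\mathscr T=\{u:Pu=0,\ u_j\ge0\text{ for }j\notin J\}.$$

By optimality, $g^{\mathrm T}u\le0$ on $\mathscr T$. Uniformly on bounded subsets of $\mathscr T$,

$$\Delta_t(u)=-g^{\mathrm T}u/t-\tfrac12u^{\mathrm T}Cu+o(1).$$

The epi-limit thus equals $-\frac12u^{\mathrm T}Cu$ on $\mathscr K=\{u\in\mathscr T:g^{\mathrm T}u=0\}$ and $+\infty$ elsewhere. The largest subspace in $\mathscr K$ is $\mathscr L$. Hence (N4) means that $\mathscr K=\mathscr L$ and that $C$ is negative definite on $\mathscr L$.

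Clearly (1) implies $\mathscr K=\mathscr L$. Conversely, let $\mathscr K=\mathscr L$. As $\mathscr T$ is finitely generated, $g^{\mathrm T}u+\varepsilon\sum_{j\notin J}u_j\le0$ on $\mathscr T$ for some $\varepsilon>0$. Farkas' lemma then gives (1). The formula for $H$ follows by taking the conjugate of the epi-limit.

(b) The expansion of $f$ and (i) imply (2.8), so the maximizers defining $v(tw)/t^2$ stay bounded. Put $M=-C$ and measure distances in the norm $(u^{\mathrm T}Mu)^{1/2}$. Completing the square, we get

$$v(tw)/t^2=\tfrac12w^{\mathrm T}M^{-1}w-\tfrac12\operatorname{dist}^2(M^{-1}w,\mathscr X/t)+o(1).$$

Closed sets converge if and only if their distance functions converge pointwise [16, Corollary 4.7]. Convergence along $t=N^{-1/2}$ is equivalent to convergence as $t\downarrow0$, since the ratios of consecutive terms tend to one. The first assertion now follows from Theorem 1.

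If the limit set exists, $\Delta_t$ epi-converges to $\frac12u^{\mathrm T}Mu$ on this set and to $+\infty$ outside it. The second assertion follows from (N4). ∎

**Remark 3.** The sufficiency in (A) does not use (iv), so it contains the normality theorem of [6]. In the simple recourse problems of [6, Theorems 2 and 4], $B$ is $A^{\mathrm T}$ times a positive diagonal matrix, and $A$ has full column rank. Assumption (iv) is then automatic, and strict complementarity is necessary for normality there.

For strongly concave programs, the delta method has a converse whatever the rank of $B$.

**Theorem 5.** *Let assumptions* (i)–(iii) *of Theorem* 1 *hold. Let $\mathscr X$ be convex, and let $f(x;\eta)+\frac\kappa2|x|^2$ be concave on $\mathscr X\cap U$ for some $\kappa>0$. Then $\sqrt N(\hat x(y^N)-x^0)$ has a limit law if and only if*

$$T(z)=\lim_{t\downarrow0}\frac{\hat x(\eta+tz)-x^0}{t}$$

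*exists for every $z$. The limit is the law of $T(Z)$. It is normal if and only if $\hat x$ is differentiable at $\eta$.*

**Proof.** (a) By strong concavity, $S=\nabla v$ is single-valued and

$$\kappa|S(w)-S(w')|^2\le(w-w')^{\mathrm T}(S(w)-S(w')). \tag{2}$$

Compare the values of $f(x;0)+x^{\mathrm T}By$ at $S(By)$ and at $\hat x(y)$. Their difference is at least $\frac\kappa2|\hat x(y)-S(By)|^2$. By (ii) and optimality of $\hat x(y)$, it is at most $o(|y|)\,|\hat x(y)-S(By)|$. Hence

$$\hat x(y)=S(By)+o(|y|).$$

We may thus work with the equi-Lipschitz mappings $T_t(z)=S(tBz)/t$, which vanish at $0$. If they converge pointwise, they converge locally uniformly, and (F3) gives the limit $T(Z)$. This proves both sufficiency assertions.

(b) Let $\sqrt N\hat x(y^N)\Rightarrow\zeta$. The sequence $T_{N^{-1/2}}$ is relatively compact for locally uniform convergence. Let $T$ be any cluster point. Then $T(Z)$ has the law of $\zeta$.

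The mapping $G=B^{\mathrm T}T$ is a locally uniform limit of the gradients of the convex functions $v(tBz)/t^2$, so it is itself the gradient of a convex function. Since $G(Z)$ has the law of $B^{\mathrm T}\zeta$, (F1) and continuity show that $G$ is the same for all cluster points. By (2),

$$\kappa|T(z)-T(z')|^2\le(z-z')^{\mathrm T}(G(z)-G(z')).$$

Therefore $T=\tau\circ G$ for some mapping $\tau$. It is Borel, being continuous on the $G$-image of each closed ball.

The pair $(G(Z),T(Z))$ has the law of $(B^{\mathrm T}\zeta,\zeta)$. Hence $\tau$ is a version of the regression function $s\mapsto E\{\zeta\mid B^{\mathrm T}\zeta=s\}$. This determines $T$ almost everywhere, and by continuity everywhere. So $T_{N^{-1/2}}\to T$. The identity $T_{\lambda t}(z)=T_t(\lambda z)/\lambda$ extends the convergence to $t\downarrow0$.

If $\zeta$ is normal, then $G$ is affine by the argument leading to (2.7), and the regression function is affine as well. Since $T(0)=0$, the mapping $T$ is linear, and $\hat x$ is differentiable at $0$. ∎

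Finally, let the whole distribution be estimated by the empirical one. Assumption (ii) of Theorem 1 is then not available, since sampled recourse functions have kinks. The criterion nevertheless remains valid with centering at $x^0$.

Let $\xi,\xi^1,\xi^2,\dots$ be i.i.d., and put

$$f(x)=Eh(x,\xi),\qquad f_N(x)=\frac1N\sum_{\nu=1}^Nh(x,\xi^\nu).$$

Let $x^N$ be a measurable maximizer of $f_N$ on $\mathscr X$.

**Theorem 6.** *Assume:*

(i) *$\mathscr X$ is compact and $x^0$ is the only maximizer of $f$ on $\mathscr X$.*

(ii) *$h(x,\cdot)$ is integrable, and $|h(x,\xi)-h(x',\xi)|\le L(\xi)|x-x'|$ on $\mathbb R^n$ with $EL^2<\infty$.*

(iii) *$h(\cdot,\xi)$ is almost surely differentiable at $x^0$, and $\Gamma=\operatorname{var}\nabla_xh(x^0,\xi)$ is nonsingular.*

*Define $v$ and $V_N$ by* (2.1), (2.2) *with $U\supset\mathscr X$ and $d_N=x^0$. Then $(x^N-x^0)/a_N$ has a nondegenerate limit law if and only if $V_N$ converges pointwise to a finite nonlinear function $V$. The limit is the law of $\nabla V(W)$, $W\sim N(0,\Gamma)$, and assertions* (B), (C) *of Theorem* 1 *hold for $x^N$.*

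*For $a_N=N^{-1/2}$, the equivalence holds also without the words "nondegenerate" and "nonlinear". In particular, $\sqrt N(x^N-x^0)$ is asymptotically normal if and only if* (N2), *or equivalently* (N4), *holds.*

**Proof.** By the uniform law of large numbers, $x^N\to0$ in probability. Also $v(w)=o(|w|)$. Either side of the asserted equivalence therefore implies $a_N\to0$. Put $u^N=x^N/a_N$ and

$$G_N(x)=\sqrt N\,[(f_N-f)(x)-(f_N-f)(0)].$$

Let $W_N$ be $\sqrt N$ times the centered sample mean of $\nabla_xh(0,\xi^\nu)$, so that $W_N\Rightarrow W$. We use two standard properties of Lipschitz classes; see [20, Corollary 5.53, Lemma 19.31 and their proofs]. For all $\delta>0$ and all positive $\delta_N\to0$,

$$E\sup_{|x|\le\delta}|G_N(x)|\le K_0\delta,\qquad\sup_{|x|\le\delta_N}|G_N(x)-W_N^{\mathrm T}x|=o_P(\delta_N). \tag{3}$$

For $x'\in S(w/\sqrt N)$, adding the optimality inequalities of $x'$ and $x^N$ gives

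$$w^{\mathrm T}(x'-x^N)\ge G_N(x')-G_N(x^N). \tag{4}$$

(a) *If $u^N$ is tight, the $V_N$ are equi-Lipschitz on balls.* Otherwise there are, along a subsequence, $|w_N|\le R$ and $x_N'\in S(w_N/\sqrt N)$ such that $\delta_N=|x_N'|$ satisfies $\delta_N/a_N\to\infty$ and $x_N'/\delta_N\to e$. Here $\delta_N\to0$ and $x^N=o_P(\delta_N)$.

Dividing (4) by $\delta_N$ and using (3), we get $e^{\mathrm T}W_N\le R+o_P(1)$. This is impossible, because $e^{\mathrm T}W$ is normal with positive variance.

(b) *If $u^N$ is tight and $V_N\to V$ along a subsequence, then $u^N\Rightarrow\nabla V(W)$ along it.* Let $(W,u)$ be a cluster point in distribution of $(W_N,u^N)$. If $V$ is differentiable at $w$, then $x'/a_N\to\nabla V(w)$ in (4), by (F2). Dividing (4) by $a_N$ and using (3) gives

$$(w-W)^{\mathrm T}(\nabla V(w)-u)\ge0\quad\text{almost surely}.$$

This holds simultaneously for a countable dense set of such points $w$. Almost surely, $V$ is differentiable at $W$. Letting $w$ approach $W$ from any direction $e$, we find $e^{\mathrm T}(\nabla V(W)-u)\ge0$. Thus $u=\nabla V(W)$.

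Necessity follows from (a), (b) and (F1), as in Theorem 1.

(c) For sufficiency it remains to prove tightness. If $V_N\to V$ and $V$ is nonlinear, then (2.3) holds, since its proof used only the functions $V_N$. For $a_N=N^{-1/2}$ it holds trivially. The ratios $a_M/a_{M'}$, $M\le M'\le2M$, are therefore bounded by $2^\gamma$ for some $\gamma>0$. Hence

$$a_M\le(2N/M)^\gamma a_N,\qquad1\le M\le N. \tag{5}$$

Choose $K>0$ with $V_M\le K$ on the unit ball for all $M$. The definition of $v$ then gives

$$f(0)-f(x)\ge M^{-1/2}(|x|-Ka_M),\qquad x\in\mathscr X. \tag{6}$$

Consider the shell $2^ja_N<|x|\le2^{j+1}a_N$, and put $M=\lceil2N(K2^{1-j})^{1/\gamma}\rceil$. For $j\ge j_0$, with $j_0$ independent of $N$, we have $M\le N$, and (5) yields $Ka_M\le2^{j-1}a_N$.

If $x^N$ lies in this shell, then $f_N(x^N)\ge f_N(0)$ and (6) imply $G_N(x^N)\ge\sqrt{N/M}\,2^{j-1}a_N$. By (3) and Markov's inequality, this has probability at most

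$$4K_0\sqrt{M/N}\le K_1\big(2^{-j/(2\gamma)}+N^{-1/2}\big).$$

By (5) with $M=1$, only $O(\log N)$ of these shells meet $\mathscr X$. Summing over $j\ge j_1\ge j_0$, we obtain

$$\limsup_NP\{|u^N|>2^{j_1}\}\le K_2\,2^{-j_1/(2\gamma)}.$$

Thus $u^N$ is tight, and (b) gives its limit law. The remaining assertions follow from parts (b), (c) of the proof of Theorem 1 and parts (a), (c), (d) of the proof of Theorem 2, which apply without change. ∎

**Remark 4.** For $n=1$, the limits in Theorem 6 have the form $c_+W^\beta$ for $W>0$ and $-c_-|W|^\beta$ for $W<0$, with $c_\pm\ge0$ and $\beta\ge0$. These are the types that Smirnov [18] found for quantiles. In $n$ dimensions, the two constants are replaced by a homogeneous convex function.
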